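\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Read}{\textsc{Read}}
\DeclareMathOperator{\rank}{rank}
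\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{datamodel}{Data Model}

\begin{document}
\title{Exact Clustering of Intersecting Subspaces\\ from Fewer Points than Their Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the clustering of noiseless points on $m$ subspaces of dimension $r$ which share an $s$-dimensional intersection and have independent innovative components. We prove that when the clusters are numerous, the intersection has to be sampled only once, and not once per cluster. With roughly $\sqrt{s/(r-s)}$ clusters or more, a reweighted form of Matrix Factorization based Clustering (MFC) recovers every label and every subspace exactly, in polynomial time, from a number of points nearly linear in the rank of the data. There is no condition on angles, and each cluster may have its own unknown log-concave distribution. For centered Gaussian clusters with arbitrary covariances we find the sharp constant. When the intersection dominates the rank, $(1+\epsilon)r/m$ points per cluster suffice in polynomial time, while with $(1-\epsilon)r/m$ points no method beats guessing in the worst case. In contrast, with a bounded number of clusters, low-degree polynomial tests need nearly $r^2$ points.
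\end{abstract}

\section{Introduction}
In subspace clustering, unlabeled points lie on a union of linear subspaces and the task is to group them by subspace \cite{gpca,ssc}. The problem is most difficult when the subspaces almost coincide. Rahmani \cite{rahmani} modeled this situation by a common subspace together with a small \emph{innovative component} for each cluster, and analyzed two methods in this model: MFC \cite{ck} and Innovation Pursuit (iPursuit) \cite{ipursuit}. His bounds and experiments point to an unexpected effect: both methods can improve when clusters are added.

The guarantees in \cite{rahmani} concern a ratio of weights in an adjacency matrix and do not imply a correct clustering. They also need at least as many points in each cluster as the dimension of its subspace. It is therefore natural to ask whether additional clusters make the problem itself easier, and by how much. We show that they reduce the number of points needed for efficient exact clustering to the information-theoretic minimum. At that minimum a cluster can be a linearly independent set which spans a vanishing fraction of its own subspace.

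\noindent\textbf{Summary of contributions:} Let there be $m$ subspaces of dimension $r=s+t$ with an $s$-dimensional intersection, and let $d=s+mt$ be the dimension of their sum.

\noindent$\bullet$ If $m^2t\ge Cd\log^9d$, a reweighted MFC algorithm recovers all labels and subspaces from $O(d\log^5d)$ points in total. The angles and the log-concave cluster distributions are arbitrary (Theorem~\ref{thm:lc}).

\noindent$\bullet$ For centered Gaussian clusters with arbitrary covariances and $m^2t\ge d^{1+\Omega(1)}$, a total of $(1+\epsilon)d$ points suffices in polynomial time (Theorem~\ref{thm:sharp}). When $mt=o(s)$, the constant $1$ is optimal for all methods (Theorem~\ref{thm:info}).

\noindent$\bullet$ For $t=1$, low-degree polynomials cannot distinguish the data from white noise with substantially fewer than $d^2/m^4$ points (Theorem~\ref{thm:ld}). This is evidence that many clusters are needed for results of this kind.

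\subsection{Notation and Definitions}
The data matrix is $\bD=[\bx_1,\dots,\bx_N]$. For $X\subseteq[N]=\{1,\dots,N\}$, the matrices $\bD_X$ and $\bD_{-X}$ consist of the columns inside and outside $X$. We write $\calK=\ker\bD$. The subspace $\calK_X\subseteq\R^X$ consists of the restrictions to $X$ of the vectors in $\calK$, and $\bQ_X$ is the orthogonal projector onto $\calK_X$. The $j$th entry of $\bu$ is $\bu(j)$, and $\be_j$ is a coordinate vector. The $L^2(\nu)$ norm of a function $f$ is $\|f\|_\nu$. A \emph{quadratic seminorm} is the square root of a positive semidefinite quadratic form. The letter $C$ denotes absolute constants which may change between occurrences. Running times count exact arithmetic operations.

\subsection{Data Model}
\begin{datamodel}
The subspaces $\calS,\dot\calS_1,\dots,\dot\calS_m$, where $m\ge2$, have dimensions $s,t_1,\dots,t_m$ with $t_k\ge1$. Their sum is direct, and we identify it with $\R^d$, $d=s+\sum_kt_k$. Cluster $k$ has a distribution $\mu_k$ with a density on $\calS_k=\calS\oplus\dot\calS_k$. Given the labels, the points are independent, and a point with label $k$ has law $\mu_k$. The labels are either fixed or drawn independently with probabilities $\pi_1,\dots,\pi_m$. The set of indices with label $k$ is $\calI_k$, and $n_k=|\calI_k|$.
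\end{datamodel}

The model is \emph{balanced} if $t_k=t$ for all $k$ and either $n_k=n$ or $\pi_k=1/m$ for all $k$. We then put $r=s+t$. The geometry is that of Data Model~1 and Assumption~3 in \cite{rahmani}. The probabilistic results there take $\mu_k$ to be isotropic Gaussian. Here the distributions are unknown and unrelated to each other, even on $\calS$. The algorithms are not given $m$, $s$ or the $t_k$.

\section{Related Work}
The guarantees for Sparse Subspace Clustering (SSC) \cite{ssc,sc} and for thresholding \cite{tsc} require the subspaces to have small affinity. Small affinity can make inner products informative even when $n<r$, but in our model the normalized affinity is at least $\sqrt{s/r}$. The analyses of iPursuit and MFC in \cite{li,rahmani} allow large intersections. They rest on a permeance statistic which is zero when $n<r$. Algebraic methods \cite{gpca} and RANSAC \cite{ransac} need no angle condition, but they need clusters that span their subspaces, and their cost is exponential in general. Exact clustering is also related to list-decodable subspace recovery \cite{bk}, which uses a large polynomial number of points.

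In our model, all clusters but one lie in a hyperplane. Hardt and Moitra \cite{hm} find a hyperplane that misses less than a $1/d$ fraction of the points, whereas we need a fraction near $1/\sqrt d$ when $t=1$. Equivalently, the row space of $\bD$ contains sparse vectors. For one sparse vector planted in a \emph{uniformly random} subspace, the fraction $1/\sqrt d$ is reached, up to logarithms, by linear programming \cite{sww,dh}. Mao and Wein \cite{mw} give a spectral method and a matching low-degree lower bound. These are the closest earlier results, and they suggest the scale $m\approx\sqrt d$. In their setting the remaining coordinates of all points have one common Gaussian law. We allow each cluster its own law, so the row space may contain many misleading, nearly sparse vectors. The difference resembles that between planted clique and its semirandom version \cite{bks}.

A gap between $d$ and $d^2$ samples for two Gaussians with unknown covariance was studied in \cite{ddw}. Reweighted least squares is a standard tool in robust subspace recovery; see \cite{irls}. We know of no earlier polynomial-time guarantee of exact clustering with $n<r$ at arbitrary angles.

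\subsection{A Brief Overview of MFC and iPursuit}
Both methods score the points against a \emph{seed} $\bx_i$ by $|\bD^\top\bc|$, where $\bc$ solves
\begin{equation}\label{eq:dir}
\min_{\bc}\ \|\bD^\top\bc\|_p\quad\text{subject to}\quad\bc^\top\bx_i=1 .
\end{equation}
iPursuit takes $p=1$. For $p=2$ the solution is proportional to $(\bD\bD^\top)^{-1}\bx_i$, and the scores are proportional to a column of the MFC matrix $|\bV\bV^\top|$, where $\bV\bV^\top$ projects onto the row space of $\bD$ \cite[Lemma~1]{rahmani}.

\section{Reading Clusters from a Small Set of Points}
When $n_k\le\dim\calS_k$, cluster $k$ satisfies no linear relation. Its structure appears instead in the Gale dual \cite{ziegler}. Let the rows of $\bZ$ be an orthonormal basis of $\calK$. The row space of $\bD$ is $\ker\bZ$, so (\ref{eq:dir}) minimizes $\|\ba\|_p$ subject to $\bZ\ba=0$ and $\ba(i)=1$. Thus iPursuit on $\bD$ is SSC on $\bZ$. MFC has the same off-diagonal weights on both, since $\bZ^\top\bZ=\bI-\bV\bV^\top$. The next lemma shows that each cluster is linearly dependent in $\bZ$, and that MFC detects this exactly on small sets of columns.

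\begin{definition}
For $Y\subseteq[N]$, the procedure \Read$(Y)$ finds the connected components of the graph of nonzero entries of $\bQ_Y$. For each component $H$ with $|H|\ge2$, it returns the set $\{j\in[N]:\dim\calK_{H\cup\{j\}}=\dim\calK_H\}$.
\end{definition}

\begin{lemma}\label{lm:read}
Suppose $\bD$ follows Data Model 1, $N>d$, and $n_k>t_k$ for all $k$. The following hold almost surely.

(a) For every $X\subseteq[N]$,
\[
\dim\calK_X=\min\Big(N-d,\ \sum_k\min(|X\cap\calI_k|,\,n_k-t_k)\Big).
\]

(b) If $|Y|\le N-d$, every set returned by \Read$(Y)$ is a cluster, and every cluster contained in $Y$ is returned.

(c) If $n_l\le N-d$ for all $l$, then $\calS_k=\bigcap_{l\ne k}\spn(\bD_{-\calI_l})$ for all $k$.
\end{lemma}

It is therefore enough to put each cluster inside some set of at most $N-d$ points. That set may consist almost entirely of points from other clusters. The difficulty is to include the whole cluster, even those points whose innovative part is tiny.

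\section{Theoretical Studies}
Both algorithms use the following idea. The MFC direction $\bc=(\bD\bD^\top)^{-1}\by$ of a seed $\by$ satisfies $\by=\sum_j(\bc^\top\bx_j)\bx_j$. Only the $n$ points in the cluster of $\by$ can supply its innovative part, which forces their coefficients to be of order $\sqrt t/n$ or larger. A typical coefficient is at most of order $N^{-1/2}$. If $n\ll\sqrt{tN}$, thresholding should flag most of the cluster and few points overall. Suppressing the flagged points makes the cluster effectively smaller, so the next direction exposes its remaining points more strongly. The proofs are in the appendices.

\subsection{Exact Clustering of Log-Concave Clusters}
Algorithm~\ref{alg:lc} suppresses the flagged points by reducing their weights. The first term of its score (\ref{eq:q}) is the squared MFC score. The second term sums over paths of length two in the MFC graph. It allows the analysis to control all leave-one-out directions at once.

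\begin{algorithm}[t]
\caption{Reweighted MFC}\label{alg:lc}
\textbf{Input.} Disjoint batches $B_0,\dots,B_{L^2}$ of $b$ points each, where $L=\lceil10\log_2b\rceil$.

\textbf{1. Filtering.} For each seed $\by\in B_0$, start with $\calP=\R^d$. For $\ell=1,\dots,L^2$, put $\phi=2^{-\lfloor(\ell-1)/L\rfloor}$, let $\bx_j$ range over $B_\ell$, and do the following.

(a) Set $w_j=1$ if $\bx_j\in\calP$ and $w_j=\phi^2$ otherwise. Compute $\Sigma=\sum_jw_j\bx_j\bx_j^\top$ and $\bc=\Sigma^{-1}\by$.

(b) Define the quadratic seminorm $q$ by
\begin{equation}\label{eq:q}
q(\bx)^2=(\bc^\top\bx)^2+\sum_jw_j^2(\bc^\top\bx_j)^2(\bx_j^\top\Sigma^{-1}\bx)^2 .
\end{equation}

(c) Replace $\calP$ by $\calP\cap\{q\le\theta\}$, where $\theta^2=640L^2\bc^\top\by/b$.

Let $Y_\by$ consist of $\by$ and the points of $B_0$ outside the final $\calP$.

\textbf{2. Clusters.} With $B_0$ as the data matrix, apply \Read{} to each $Y_\by$ of size at most $b/2$. Then apply it to the set of points that are still unassigned.

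\textbf{Output.} The subspaces given by Lemma~\ref{lm:read}(c).
\end{algorithm}

\begin{theorem}\label{thm:lc}
There is an absolute constant $C_0$ with the following property. Suppose the data follow Data Model 1 with independent labels and log-concave $\mu_1,\dots,\mu_m$. Let $b\ge3$ satisfy $b\ge C_0d\log^3b$ and
\begin{equation}\label{eq:lc}
C_0(t_k+\log b)\le b\pi_k\le\frac{\sqrt{t_kb}}{C_0\log^3b}\quad\text{for all }k.
\end{equation}
Then, with probability at least $1-1/b$, Algorithm~\ref{alg:lc} returns exactly $\calS_1,\dots,\calS_m$. It uses $O(b\log^2b)$ points and $O(b^4)$ operations.
\end{theorem}

Almost surely each point lies in exactly one $\calS_k$, so all points are labeled correctly, including any that the algorithm did not use. In the balanced model we take $b$ of order $d\log^3d$, and the conditions reduce to
\[
m^2t\ge Cd\log^9d .
\]
Each cluster then contributes $O((t+s/m)\log^5d)$ points. For comparison, the probabilistic condition in \cite[Section~IV-D]{rahmani} needs $m$ of order $r/t$, a large ratio $n/r$, and isotropic Gaussian clusters.

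\subsection{The Sharp Sample Size for Gaussian Clusters}
Algorithm~\ref{alg:lc} draws a fresh batch in each round. With only $(1+\epsilon)d$ points there is no second batch that spans the space, and all rounds must use the same data. Algorithm~\ref{alg:sharp} deletes the flagged points and changes the seed between rounds.

Fix $\epsilon,\eta\in(0,1/2)$ and put
\begin{gather*}
\gamma=\eta/14,\qquad R=\lceil\log_2(1/\gamma)\rceil,\\
\rho=N^{-5\gamma},\qquad\sigma=\epsilon\rho/2,\qquad\vartheta=N^{-1/2+3\gamma}.
\end{gather*}
Let $p_0=p_0(\eta)$ be the integer from Lemma~\ref{lm:flat}. For $T\subseteq X$, let $\bQ_X^{[T]}$ project onto the vectors of $\calK_X$ that vanish on $T$. Off the diagonal and up to sign, this is the MFC matrix of $\bD_{X\setminus T}$ after the span of $\bD_{-X}$ has been projected out.

\begin{algorithm}[t]
\caption{MFC with Deletions}\label{alg:sharp}
\textbf{Input.} The matrix $\bD$ and the constants $\epsilon,\eta$.

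\textbf{1.} Start with $X=[N]$. While $|X|>\epsilon N$, perform Step 2 and then remove from $X$ the first index maximizing $\bQ_X(j,j)$. Add the final $X$ to a list.

\textbf{2.} For every sequence of at most $R$ seeds in $X$, including the empty sequence, do the following.

(a) Start with $T=\emptyset$. For each seed $i$ in turn, let $\bu$ be $\bQ_X^{[T]}\be_i$ scaled to unit length (or $0$ if it vanishes). Add to $T$ the index $i$ and all $j$ with $|\bu(j)|\ge\vartheta$.

(b) For every $F\subseteq X$ with $|F|\le5p_0$, add to the list
\[
T\cup F\cup\{j:\bQ_X(j,j)-\bQ_X^{[T]}(j,j)\ge\sigma\}.
\]

\textbf{Output.} The sets returned by \Read{} on the listed sets.
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Suppose $\bD$ follows Data Model 1 with fixed labels and centered Gaussian $\mu_1,\dots,\mu_m$. Assume $N\ge N_0(\epsilon,\eta)$, $d\le(1-\epsilon)N$, and
\begin{equation}\label{eq:sharp}
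\frac{t_k}{1-\epsilon}\le n_k\le\sqrt{t_k}\,N^{1/2-\eta}\quad\text{for all }k.
\end{equation}
Then Algorithm~\ref{alg:sharp} returns exactly $\calI_1,\dots,\calI_m$ with probability at least $1-1/N$, and Lemma~\ref{lm:read}(c) gives the subspaces. The running time is polynomial in $N$, with an exponent depending only on $\eta$.
\end{theorem}

In the balanced model the conditions are
\[
n\ge\frac{t+s/m}{1-\epsilon}\qquad\text{and}\qquad m^2t\ge N^{1+2\eta}.
\]
For example, take $r^{0.6}$ subspaces of dimension $r$ that share $r-1$ dimensions. For large $r$, they are recovered exactly from $1.01\,r^{0.4}$ points each, whatever the angles and covariances. The theorem applies to independent labels by conditioning on them.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:info}
Fix $s,t_1,\dots,t_m$ and $N\le s$. For every $\delta>0$ there is a distribution over centered Gaussian instances of Data Model 1 under which the laws of $\bD$ given any two labelings are within total variation distance $\delta$.
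\end{theorem}

Consider the balanced model with $mt=o(s)$ and $m^2t\ge s^{1+\Omega(1)}$. Then $s$, $r$ and $d$ are asymptotically equal. Theorems~\ref{thm:sharp} and~\ref{thm:info} place the threshold for unknown covariances at
\[
n=(1+o(1))\,r/m,
\]
both for polynomial-time algorithms and for unrestricted ones.

For few clusters we use the low-degree framework \cite{kwb}, as in \cite{ddw,mw}. Let $\bU=[\bu_1,\dots,\bu_m]$ be a uniformly random orthonormal frame in $\R^d$, and put
\[
\Delta_k=m\bu_k\bu_k^\top-\bU\bU^\top,\quad\mu_k=\calN(0,\bI+\Delta_k),\quad\pi_k=1/m.
\]
This is a balanced instance with $t=1$. Let $\E_1$ refer to $N$ points from this model, and $\E_0$ to $N$ independent standard Gaussian points.

\begin{theorem}\label{thm:ld}
Let $\chi=m^2\sqrt N\,(g+\log m)/d$ with $g\ge1$. If $\chi$ is below a sufficiently small absolute constant, every polynomial $f$ of degree at most $g$ in the entries of $\bD$ satisfies
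\[
|\E_1f-\E_0f|\le C\chi\sqrt{\mathrm{Var}_0f}.
\]
\end{theorem}

Recovering the subspaces would distinguish the two models, because no $d$ standard Gaussian points lie in a hyperplane. Theorem~\ref{thm:ld} is thus evidence that efficient methods need $r^{2-o(1)}$ points for two clusters. For $r^{0.6}$ clusters, $1.01r$ points in total are enough. The theorem is not a lower bound against all efficient algorithms.

\begin{remark}
To cover one cluster, the proof of Theorem~\ref{thm:sharp} uses no distributional property of the other points. They must be independent of the cluster, must leave it a $t$-dimensional innovation, and must satisfy the rank condition (\ref{eq:red}). The proof therefore also finds a planted sparse Gaussian vector with $N^{1/2-\eta}$ nonzero entries when the other points are chosen adversarially, in general position in their hyperplane. For $N$ proportional to $d$, the exponent $1/2$ matches the low-degree lower bound of \cite{mw} for random points.
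\end{remark}

\subsection*{Conclusion}
With sufficiently many clusters, each cluster needs only enough points for its innovative component and a $1/m$ share of the intersection, and repeated use of MFC attains this in polynomial time. The results assume noiseless data and independent innovative components. Algorithm~\ref{alg:sharp} establishes a threshold and is not meant for practical use. For $t=1$ and a nearly linear number of points, the range $d^{1/4}\le m\le d^{1/2}$ remains open.

\appendices
\section{Proofs of the Main Results}

\subsection*{Proof of Lemma~\ref{lm:read}}
(a) Almost surely, for every $W\subseteq[N]$,
\begin{equation}\label{eq:rank}
\rank\bD_W=\min\Big(|W|,\ s+\sum_k\min(|W\cap\calI_k|,t_k)\Big).
\end{equation}
The upper bound follows by reducing modulo $\calS$. It is attained if $\min(|W\cap\calI_k|,t_k)$ points of each cluster are independent vectors of $\dot\calS_k$ and the remaining points span as much of $\calS$ as possible. Hence some minor of this size is a nonzero polynomial in the points, and it is almost surely nonzero. In particular $\rank\bD=d$.

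The kernel of the restriction map $\calK\to\calK_X$ is isomorphic to $\ker\bD_{-X}$. So $\dim\calK_X=|X|-d+\rank\bD_{-X}$, and (\ref{eq:rank}) gives (a).

(b) By (a), $\dim\calK_Y=\sum_k\dim\calK_{Y\cap\calI_k}$. Thus $\calK_Y$ is the direct sum of these spaces and $\bQ_Y$ is block diagonal. Put $H=Y\cap\calI_k$ and $e=n_k-t_k\ge1$. If $|H|\le e$, the block is the identity. If $|H|>e$, the block is connected, because a splitting into nonempty parts $H_1,H_2$ would give $e=\min(|H_1|,e)+\min(|H_2|,e)$, which is false. In this case $e<N-d$, and (a) shows that $\dim\calK_{H\cup\{j\}}=e$ exactly when $j\in\calI_k$.

(c) By (\ref{eq:rank}), $\spn(\bD_{-\calI_l})=\calS\oplus\bigoplus_{k\ne l}\dot\calS_k$. Intersecting these spaces gives the claim. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:lc}}
For a log-concave probability measure $\nu$ and a quadratic seminorm $q$ with $\|q\|_\nu>0$, the Carbery--Wright inequality \cite{cw} and Borell's lemma \cite{borell} give, for all $u>0$,
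\begin{equation}\label{eq:cw}
\nu(q\le u\|q\|_\nu)\le Cu,\quad\ \nu(q>u\|q\|_\nu)\le Ce^{-u/C}.
\end{equation}
Conditioning on a convex set of positive measure preserves log-concavity. We also need the following lemma, proved in Appendix~B.

\begin{lemma}\label{lm:vc}
Let $\calP\subseteq\R^d$ be a fixed Borel set and let $\bx_1,\dots,\bx_b$ be independent with any common law $\mu$. With probability at least $1-b^{-10}$, for all quadratic seminorms $q$ and all $\theta>0$,
\[
\mu(\calP\cap\{q>\theta\})\le\frac{16}{b\theta^2}\sum_{\bx_j\in\calP}q(\bx_j)^2+\frac{Cd\log b}{b}.
\]
\end{lemma}

Let $\mu=\sum_k\pi_k\mu_k$. Below we exclude $O(b^2L^2)$ events, each of probability $O(b^{-10})$. Their union has probability at most $1/b$ when $C_0$ is large.

By (\ref{eq:lc}) and the Chernoff bound, we may assume that every batch contains between $2t_k$ and $2b\pi_k$ points of cluster $k$, for every $k$. By (\ref{eq:rank}), each batch then spans $\R^d$, even after one point is removed. The last term in Lemma~\ref{lm:vc} is at most $1/(20L^2)$.

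\emph{Step 1: each filter keeps most of the mixture.} Fix a seed and a round. The current $\calP$ is independent of the current batch. Put $h_j=w_j\bx_j^\top\Sigma^{-1}\bx_j\in[0,1)$. Since $\sum_jw_j(\bc^\top\bx_j)^2=\bc^\top\by$,
\[
\sum_jw_jq(\bx_j)^2=\bc^\top\by+\sum_jw_j(\bc^\top\bx_j)^2h_j\le2\bc^\top\by .
\]
Points of $\calP$ have weight one. By Lemma~\ref{lm:vc}, the round reduces $\mu(\calP)$ by at most $1/(10L^2)$. The final set therefore has $\mu(\calP)\ge0.9$.

\emph{Step 2: most seeds are good.} Let $\beta_k:\R^d\to\R^{t_k}$ be a linear map that vanishes on every $\calS_l$ with $l\ne k$ and satisfies $\E_{\mu_k}\beta_k\beta_k^\top=\bI$. Let $\bar\Sigma_\ell=\sum_{\bx\in B_\ell}\bx\bx^\top$. Call a seed $\by$ with label $k$ \emph{good} if
\[
\|\beta_k(\by)\|_2\ge c_0\sqrt{t_k}\quad\text{and}\quad\by^\top\bar\Sigma_\ell^{-1}\by\le1\ \text{ for all }\ell\ge1 .
\]
By (\ref{eq:cw}), the first condition has probability at least $0.9$ for a small absolute constant $c_0$. For the second, apply Lemma~\ref{lm:vc} with $\calP=\R^d$, $\theta=1$ and the form $\bx^\top\bar\Sigma_\ell^{-1}\bx$, whose sum over $B_\ell$ is $d$. Each $\ell$ excludes $\mu$-measure at most $1/(10L^2)$. Good seeds thus have measure at least $0.8$. As $B_0$ is independent of the other batches, we may assume that at least half of its points are good.

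\emph{Step 3: a good seed filters out its cluster.} Condition on a seed $\by$ with label $k$, and write $t=t_k$ and $\pi=\pi_k$. Divide the rounds into $L$ phases of $L$ rounds, so that $\phi$ is constant in a phase. We show that, if $\by$ is good and $\mu_k(\calP)\le\phi$ at the start of a phase, then $\mu_k(\calP)\le\phi/2$ at its end.

In a given round, let $\calI$ index the batch points with label $k$, and let $n'$ of them lie in $\calP$. Given the earlier rounds, Markov's inequality shows that $n'>2b\pi\mu_k(\calP)$ has probability at most $1/2$. Except with probability $2^{-L}\le b^{-10}$, the phase therefore has a round with $n'\le2b\pi\phi$. We consider such a round. If $\mu_k(\calP)=0$ there is nothing to prove. Otherwise let $\nu$ be $\mu_k$ conditioned on the convex set $\calP$.

The functional $e(\bx)=\beta_k(\by)^\top\beta_k(\bx)/\|\beta_k(\by)\|_2$ has $\|e\|_{\mu_k}=1$ and vanishes on the other clusters. By (\ref{eq:cw}) we may assume $|e(\bx_j)|\le CL$ for all points in all rounds. Applying $e$ to $\by=\Sigma\bc$ gives
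\begin{equation}\label{eq:signal}
c_0\sqrt t\le CL\sum_{j\in\calI}w_j|\bc^\top\bx_j| .
\end{equation}

Let $\bc_j=(\Sigma-w_j\bx_j\bx_j^\top)^{-1}\by$, and let $f_j(\bx)=\bc_j^\top\bx$. Given the labels, the earlier rounds and the other points, $f_j$ is fixed and $\bx_j$ has law $\mu_k$. Given also that $\bx_j\in\calP$, it has law $\nu$. By (\ref{eq:cw}) we may assume, in all rounds and for all $j\in\calI$, that $|f_j(\bx_j)|\le CL\|f_j\|_{\mu_k}$, and that $|f_j(\bx_j)|\le CL\|f_j\|_\nu$ if $\bx_j\in\calP$. The Sherman--Morrison formula gives
\[
(1-h_j)\bc_j=(1-h_j)\bc+w_j(\bc^\top\bx_j)\Sigma^{-1}\bx_j .
\]
It follows that $(1-h_j)f_j(\bx_j)=\bc^\top\bx_j$, and that $(1-h_j)|f_j|\le\sqrt2\,q$ everywhere. Hence $|\bc^\top\bx_j|\le CL\|q\|_{\mu_k}$ for all $j\in\calI$, and $|\bc^\top\bx_j|\le CL\|q\|_\nu$ for those with $\bx_j\in\calP$. Substituting in (\ref{eq:signal}),
\[
\sqrt t\le CL^2b\pi\big(\phi^2\|q\|_{\mu_k}+\phi\|q\|_\nu\big).
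\]
Since $\Sigma\succeq\phi^2\bar\Sigma_\ell$ and $\by$ is good, we have $\theta\le CL/(\phi\sqrt b)$. With $\delta=CL^3\pi\sqrt{b/t}$, we conclude that
\[
\theta\le\delta\phi\|q\|_{\mu_k}\qquad\text{or}\qquad\theta\le\delta\|q\|_\nu .
\]
By (\ref{eq:cw}), the first case gives $\mu_k(q\le\theta)\le C\delta\phi$ and the second gives $\nu(q\le\theta)\le C\delta$. By (\ref{eq:lc}), $C\delta\le1/2$ when $C_0$ is large. In both cases $\mu_k(\calP\cap\{q\le\theta\})\le\phi/2$, as claimed. After $L$ phases, $\mu_k(\calP)\le b^{-10}$.

\emph{Step 4: exact recovery.} The filter of $\by$ is independent of the other points of $B_0$. By Steps 1 and 3 we may assume that, for every good seed, $Y_\by$ has at most $b/2$ points and contains the whole cluster of $\by$ in $B_0$. Since $b/2\le b-d$, Lemma~\ref{lm:read}(b) shows that the first calls to \Read{} return only true clusters, and that these cover at least half of $B_0$. The unassigned points form a union of clusters of total size at most $b/2$, and the last call returns them. Finally, (\ref{eq:lc}) gives $2b\pi_k\le b/2$, so Lemma~\ref{lm:read}(c) applies.

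Storing each form $q^2$ as a $d\times d$ matrix, filtering costs $O(b^2d^2L^4)=O(b^4)$ operations. Each call to \Read{} and each output subspace costs $O(b^3)$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:sharp}}
The main issue is that the deleted set depends on the points being tested. A Gaussian cluster is invariant under rotations that mix its columns. The next lemma, proved in Appendix~B, uses the part of this symmetry that survives a bounded number of rounds.

Let $X\subseteq[N]$. For $J\subseteq X$, let $\mathrm O(J)$ be the group of orthogonal maps of $\R^X$ that fix $\be_j$ for all $j\notin J$. Fix $J_1\subseteq X$. Let $\omega$ be a random pair, consisting of a subspace and a vector of $\R^X$, whose law is invariant under $\mathrm O(J_1)$. An \emph{equivariant search} is a sequence $\bu_1,\dots,\bu_h$ with
\[
\bu_\ell=f_\ell(\omega),\qquad J_{\ell+1}=\{j\in J_\ell:|\bu_\ell(j)|<\vartheta\},
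\]
where the map $f_\ell$ is determined measurably by $\bu_1,\dots,\bu_{\ell-1}$ and satisfies $f_\ell(\bO\omega')=\bO f_\ell(\omega')$ for all $\omega'$ and all $\bO\in\mathrm O(J_\ell)$.

\begin{lemma}\label{lm:flat}
There is an integer $p_0=p_0(\eta)\ge1$ such that the following holds for large $N$ and every equivariant search with $h\le R+1$. Put $M=\max_{j\in J_h}|\bu_h(j)|$. With probability at least $1-N^{-R-4}$, for all $\delta>0$,
\begin{equation}\label{eq:flat}
\#\{j\in J_h:|\bu_h(j)|<\delta M\}\le p_0+N^\gamma\delta|J_h| .
\end{equation}
\end{lemma}

\emph{Step 1: the listed sets are small.} Each $\bu$ has norm at most one, so $|T|\le R(1+N^{1-6\gamma})$. The matrix $\bQ_X-\bQ_X^{[T]}$ is a projector of rank at most $|T|$, so at most $|T|/\sigma=O(N^{1-\gamma})$ of its diagonal entries reach $\sigma$. Every listed set therefore has size at most $\epsilon N\le N-d$. There are $O(N^{R+5p_0+1})$ such sets. By Lemma~\ref{lm:read}, it remains to show that each cluster lies in one of them.

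Fix a cluster $\calI=\calI_k$, and write $n=n_k$ and $t=t_k$. Since $N-d\ge\epsilon N$ and $n_l-t_l\ge\epsilon n_l$ for all $l$, Lemma~\ref{lm:read}(a) gives
\begin{equation}\label{eq:red}
\dim\calK_X\ge\epsilon|X|\quad\text{for all }X\supseteq\calI .
\end{equation}

\emph{Step 2: the choice of $X$.} Let $X_0\supset X_1\supset\cdots$ be the sets obtained from $[N]$ by always removing the first maximizer of $\bQ_X(j,j)$ \emph{outside} $\calI$. The algorithm follows this sequence until it first removes a point of $\calI$. If it never does, its final $X$ contains $\calI$ and we are done. Otherwise it processes some $X=X_a\supseteq\calI$ whose largest diagonal entry is attained in $\calI$. By (\ref{eq:red}), this set satisfies
\begin{equation}\label{eq:top}
\max_{j\in\calI}\bQ_X(j,j)\ge\epsilon .
\end{equation}

The law of $\calK$ is invariant under $\mathrm O(\calI)$. This group does not change the diagonal entries outside $\calI$, so it does not change any $X_a$. Hence, given $X_a=X$, the law of $\calK_X$ is still invariant under $\mathrm O(\calI)$. In Step 3 we condition only on $X_a$, and take a union bound over $a$. We drop the subscript $X$ from the projectors.

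\emph{Step 3: regularity events.} Fix a sequence of $\ell\le R$ seeds. Let $\omega=(\calK_X,\bm\xi)$ with $\bm\xi$ an independent standard Gaussian vector, and let $J_1$ be $\calI$ without the seeds. The vectors computed by the algorithm form an equivariant search, because at each round the relevant group fixes the seed and all deleted coordinates. We may therefore assume (\ref{eq:flat}) for the last vector.

Let $T$ be the resulting deleted set and let $J=\calI\setminus T=J_{\ell+1}$. Let $\Pi$ project onto the vectors that are supported on $J$ and annihilated by $\bQ^{[T]}$. We claim that each $\mathbf P\in\{\bQ^{[T]},\Pi\}$ satisfies
\begin{equation}\label{eq:diag}
\#\{j\in J:\mathbf P(j,j)<\rho P_*\}\le p_0+N^{-\gamma}|J|,
\end{equation}
where $P_*=\max_{j\in J}\mathbf P(j,j)$, except with probability $2N^{-R-4}$.

Indeed, appending $\bu=\mathbf P\bm\xi$ gives another equivariant search. Given $\calK_X$, the entry $\bu(j)$ is Gaussian with variance $\mathbf P(j,j)$. With conditional probability at least $1/2$, we have both $\max_{j\in J}|\bu(j)|\ge\sqrt{P_*}/2$ and $|\bu(j)|\le\sqrt{\mathbf P(j,j)}\log N$ for all $j$. On this event, a failure of (\ref{eq:diag}) implies a failure of (\ref{eq:flat}) with $\delta=2\sqrt\rho\log N$, because $N^\gamma\delta\le N^{-\gamma}$. This proves the claim.

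We need one more event when $n>\log^3N$. Given the eigenvalues of the $\calI\times\calI$ block of $\bQ$, each of its diagonal entries is distributed as the same $2$-Lipschitz function of a uniform unit vector in $\R^n$. By concentration on the sphere, these entries are all within $\epsilon/4$ of their common mean, except with probability $N^{-\omega(1)}$.

A union bound over clusters, indices $a$ and seed sequences shows that all these events hold with probability at least $1-1/N$. Assume that they do, and take $X$ satisfying (\ref{eq:top}). Then
\begin{equation}\label{eq:start}
\bQ(j,j)\ge2\sigma\quad\text{for all but at most $p_0$ indices }j\in\calI .
\end{equation}
For $n>\log^3N$ this follows from the last event. For $n\le\log^3N$ it follows from (\ref{eq:diag}) with $T=\emptyset$, since $N^{-\gamma}n<1$.

\emph{Step 4: the choice of seeds.} We construct a seed sequence one index at a time. Let $T$, $J$ and $\Pi$ belong to the current sequence, and put $n'=|J|$. If $n'\le5p_0$, a listed set contains $\calI$. By (\ref{eq:start}), the same is true if $\bQ^{[T]}(j,j)\le\sigma$ for all $j\in J$. Suppose that neither stopping condition holds.

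Let $e$ be a linear functional vanishing on every $\calS_l$ with $l\ne k$. The vector $(e(\bx_j))_j$ is supported on $\calI$ and orthogonal to $\calK$. Its restriction to $J$ is therefore annihilated by $\bQ^{[T]}$. Almost surely, for every $J\subseteq\calI$, these restrictions span a space of dimension $\min(t,|J|)$. If $n'\le t$, then $\bQ^{[T]}$ would vanish on $J$, which we have excluded. Thus $\tr\Pi\ge t$.

Since $2(p_0+N^{-\gamma}n')<n'$, the two instances of (\ref{eq:diag}) give an index $i\in J$ with
\[
\bQ^{[T]}(i,i)\ge\rho\sigma\qquad\text{and}\qquad\Pi(i,i)\ge\rho t/n'.
\]
Take $i$ as the next seed. Its vector $\bu$ satisfies $\bu(i)^2=\bQ^{[T]}(i,i)$ and $\Pi\bu=0$. Put $M=\max_{j\in J\setminus\{i\}}|\bu(j)|$. Row $i$ of $\Pi$ has squared norm $\Pi(i,i)$, so the Cauchy--Schwarz inequality gives
\[
\Pi(i,i)\,\bu(i)\le\sqrt{\Pi(i,i)}\,\sqrt{n'}\,M .
\]
Hence $M\ge\rho\sqrt{\sigma t}/n'$. By (\ref{eq:flat}) with $\delta=\vartheta/M$, the number $n''$ of points of $\calI$ left after this seed satisfies
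\[
n''\le p_0+\frac{N^\gamma\vartheta\,n'^2}{\rho\sqrt{\sigma t}}\le p_0+\frac{n'^2}{2n_*},\qquad n_*=\sqrt t\,N^{1/2-12\gamma}.
\]
So either $n''\le5p_0$ or $n''/n_*\le(n'/n_*)^2$.

Initially $n/n_*\le N^{-2\gamma}$ by (\ref{eq:sharp}), and $n_*\le N$. If no stopping condition were met with at most $R$ seeds, the number of remaining points would be at most $N\cdot N^{-2\gamma2^R}<1$, a contradiction. Some listed set therefore contains $\calI$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:info}}
Take $\calS,\dot\calS_1,\dots,\dot\calS_m$ mutually orthogonal, and rotate them together by a Haar-distributed orthogonal matrix. Let $\mu_k$ have covariance $\bI$ on $\calS$ and $\tau^2\bI$ on $\dot\calS_k$, with the two parts independent. By rotation invariance, the conditional law of $\bD$ given $\bD^\top\bD$ does not depend on the labels.

We have $\bD^\top\bD=\mathbf W+\tau^2\mathbf B$. Here $\mathbf W$ is an $N\times N$ Wishart matrix with $s$ degrees of freedom, and $\mathbf B$ is independent of $\mathbf W$, with a law that does not depend on $\tau$. Since $s\ge N$, the matrix $\mathbf W$ has a density on the symmetric matrices. Translation is continuous in $L^1$. By dominated convergence, the law of $\mathbf W+\tau^2\mathbf B$ tends to that of $\mathbf W$ in total variation as $\tau\to0$. There are finitely many labelings, so one small $\tau>0$ works for all of them. \hfill$\square$

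\subsection*{Proof of Theorem~\ref{thm:ld}}
Let $H_\alpha$ denote the orthonormal Hermite polynomials. By the Cauchy--Schwarz inequality, it suffices to prove that
\[
A:=\sum_{1\le|\alpha|\le g}(\E_1H_\alpha(\bD))^2\le C\chi^2 .
\]
For a single point we have the power series identity
\[
\sum_\alpha z^{|\alpha|/2}\,\E_{\bI+\Delta}H_\alpha\,\E_{\bI+\Delta'}H_\alpha=\det(\bI-z\Delta\Delta')^{-1/2},
\]
where the subscripts are covariances of centered Gaussians and the odd terms vanish. For small $\Delta,\Delta'$, this is the Gaussian integral for the inner product of two likelihood ratios. It extends to all covariances because each coefficient is a polynomial in $\Delta,\Delta'$.

Let $\bU'$ be an independent copy of $\bU$, and put
\[
F(z)=\frac1{m^2}\sum_{k,l}\det(\bI-z\Delta_k\Delta'_l)^{-1/2}=\sum_jF_jz^j .
\]
Then $A$ is the expected sum of the coefficients of $z^j$ in $F(z)^N$ over $1\le j\le g/2$. We have $F_0=1$, and $F_1=0$ because $\sum_k\Delta_k=0$.

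Put $\psi=\max_{k,l}|\bu_k^\top\bu'_l|$ and $y=4m^2\psi^2$. Each $\Delta_k$ is a combination of the matrices $\bu_l\bu_l^\top$ with absolute coefficients summing to at most $2m$. Thus $|\tr((\Delta_k\Delta'_l)^i)|\le y^i$. From
\[
\det(\bI-z\mathbf M)^{-1/2}=\exp\Big(\sum_{i\ge1}\frac{z^i\tr\mathbf M^i}{2i}\Big)
\]
we obtain $|F_j|\le y^j$. A term of degree $j$ in $F^N$ uses at most $j/2$ nonconstant factors, and $j$ has at most $2^j$ compositions. The coefficient of $z^j$ is therefore at most $(2\sqrt Ny)^j$ in absolute value. Each $\bu_k^\top\bu'_l$ is subgaussian at scale $C/\sqrt d$, so $\E\psi^{2j}\le(C(j+\log m)/d)^j$. It follows that $A\le\sum_{j\ge2}(C\chi)^j\le C\chi^2$. \hfill$\square$

\section{Proofs of the Intermediate Results}

\subsection*{Proof of Lemma~\ref{lm:vc}}
The sets $A=\{\bx\in\calP:|\ba^\top\bx|>u\}$, with $\ba\in\R^d$ and $u>0$, have VC dimension $O(d)$. By the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{bbl}, with probability at least $1-b^{-10}$ all of them satisfy
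\[
\mu(A)\le\frac2b\#\{j:\bx_j\in A\}+\frac{Cd\log b}b .
\]
The count is at most $u^{-2}\sum_{\bx_j\in\calP}(\ba^\top\bx_j)^2$. Given $q$, take $u=\theta/2$ and average over a centered Gaussian $\ba$ with $\E(\ba^\top\bx)^2=q(\bx)^2$. If $q(\bx)>\theta$, then $|\ba^\top\bx|>\theta/2$ with probability at least $1/2$. The average of $\mu(A)$ is thus at least $\mu(\calP\cap\{q>\theta\})/2$, which proves the lemma. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lm:flat}}
\emph{Step 1: Gaussian coordinates for the search.} On an enlarged probability space we construct independent standard Gaussian vectors $\bg_1,\dots,\bg_h\in\R^X$ such that $\bu_\ell$ agrees on $J_\ell$ with a linear combination of $\bg_1,\dots,\bg_\ell$.

We use the following fact. If the law of a random element is invariant under a compact group, then its conditional law given an equivariant statistic is invariant under the stabilizer of the observed value. To see this, replace the conditional laws $\nu_y$ by the Haar averages $\int(\bO^{-1})_*\nu_{\bO y}\,d\bO$. These are again versions of the conditional laws, and they have the stated invariance.

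Let $\calF_\ell$ be generated by $\bu_1,\bg_1,\dots,\bu_\ell,\bg_\ell$. Let $\calE_\ell$ be the space of vectors supported on $J_\ell$ and orthogonal to $\bg_1,\dots,\bg_{\ell-1}$. Let $G_\ell\subseteq\mathrm O(J_\ell)$ consist of the orthogonal maps that fix $\calE_\ell^\perp$ pointwise. We maintain that, given $\calF_{\ell-1}$, the law of $\omega$ is invariant under $G_\ell$. This holds for $\ell=1$.

Condition on $\calF_{\ell-1}$ and draw a fresh standard Gaussian $\bm\zeta\in\R^X$. Let a prime denote projection onto $\calE_\ell$. Put
\[
\bg_\ell=\bm\zeta-\bm\zeta'+\|\bm\zeta'\|_2\,\bu_\ell'/\|\bu_\ell'\|_2
\]
if $\bu_\ell'\ne0$, and $\bg_\ell=\bm\zeta$ otherwise. The pair $(\bu_\ell,\bg_\ell)$ is a $G_\ell$-equivariant function of $(\omega,\bm\zeta)$, whose law is invariant. Hence the law of $\bg_\ell$ is $G_\ell$-invariant. Its component in $\calE_\ell^\perp$ and the length of its component in $\calE_\ell$ are those of $\bm\zeta$. So $\bg_\ell$ is standard Gaussian given $\calF_{\ell-1}$.

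By construction, almost surely
\[
\bu_\ell\in\calE_\ell^\perp+\R\bg_\ell\subseteq\calE_{\ell+1}^\perp .
\]
The space $\calE_\ell^\perp$ is spanned by $\bg_1,\dots,\bg_{\ell-1}$ and the coordinate vectors outside $J_\ell$, so $\bu_\ell$ has the required form on $J_\ell$. Moreover, $G_{\ell+1}$ is a subgroup of $G_\ell$ that fixes $\bu_\ell$ and $\bg_\ell$. The fact above completes the induction.

Put $\bv_j=(\bg_1(j),\dots,\bg_h(j))^\top$ for $j\in J_1$. These are independent standard Gaussian points in $\R^h$. There are vectors $\ba_\ell\in\R^h$ with $\bu_\ell(j)=\ba_\ell^\top\bv_j$ for $j\in J_\ell$. Consequently,
\[
J_h=\{j\in J_1:\bv_j\in\calP\},\quad\calP=\bigcap_{\ell<h}\{\bv:|\ba_\ell^\top\bv|<\vartheta\}.
\]
The set $\calP$ is convex and symmetric. The $\ba_\ell$ may depend on the points, so we need estimates that hold uniformly.

\emph{Step 2: counting points in parallelepipeds.} We will take $p_0\ge2(R+1)$, so we may assume $|J_1|\ge2h$. For an $h$-element set $H\subseteq J_1$, define
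\begin{align*}
\calB_H&=\Big\{\sum_{j\in H}\lambda_j\bv_j:|\lambda_j|\le1\Big\},\\
V_H&=|J_1|\cdot|\det(\bv_j)_{j\in H}| .
\end{align*}
Given the points in $H$, the number of other points in $\calB_H$ is binomial with mean at most $V_H$. For $p_1\ge1$, the Chernoff bound shows that it exceeds $p_1+N^{\gamma/2}V_H$ with probability at most $(eN^{-\gamma/2})^{p_1}$. Choose $p_1=\lceil4(2R+6)/\gamma\rceil$. Except with probability $N^{-R-5}$, every $H$ satisfies
\begin{equation}\label{eq:up}
\#\{j\in J_1:\bv_j\in\calB_H\}\le h+p_1+N^{\gamma/2}V_H .
\end{equation}

Except with probability $N^{-\omega(1)}$, all the points have norm at most $\log N$. When the points in $H$ do, the set $\calB_H/(h\log N)$ lies in the unit ball. The conditional expected number of other points in it is then at least $V_H/(C_h\log^hN)$, where $C_h$ depends only on $h$. If this expectation exceeds $\log^2N$, the count is at least half of it, except with probability $N^{-\omega(1)}$. After enlarging $C_h$, we may thus assume that every $H$ satisfies
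\begin{equation}\label{eq:low}
V_H\le C_h\log^{h+2}N\,\big(1+\#\{j\in J_1:\bv_j\in\calB_H/h\}\big).
\end{equation}

\emph{Step 3: comparing volumes.} Let $J'$ be the set counted in (\ref{eq:flat}). We may assume $|J'|\ge h$, and then $M>0$. Choose $H\subseteq J_h$ and $H'\subseteq J'$ maximizing $V_H$ and $V_{H'}$. Almost surely both values are positive. By Cramer's rule, $\bv_j\in\calB_{H'}$ for every $j\in J'$. By convexity and symmetry, $\calB_H/h\subseteq\calP$, so the count in (\ref{eq:low}) is at most $|J_h|$.

Let $i\in J_h$ attain $M$, and write $\bv_i=\sum_{j\in H'}\lambda_j\bv_j$. Applying $\ba_h^\top$ gives $M\le h\delta M\max_j|\lambda_j|$. Exchanging a suitable point of $H'$ for $\bv_i$ therefore multiplies the absolute determinant by at least $1/(h\delta)$. So $V_{H'}\le h\delta V_H$. By (\ref{eq:up}) and (\ref{eq:low}),
\[
|J'|\le h+p_1+2hC_hN^{\gamma/2}\log^{h+2}N\cdot\delta|J_h| .
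\]
For large $N$ this gives (\ref{eq:flat}) with $p_0=p_1+2(R+1)$. \hfill$\square$

\end{document}
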